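# The Rank of ADMM's Iterates in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative eigensolver speeds up ADMM for semidefinite programming only when few eigenpairs are needed, and this number depends on the iterates rather than on the solution. We bound it along the whole trajectory. For an $n\times n$ problem with $m$ constraints and a Gaussian-perturbed cost, every point with normalized dual residual $\eta$ has rank $\tilde O(\sqrt m)+O(n\eta^{6/7})$. The exponent $6/7$ is optimal. Consequently, from any dual feasible start and with an explicit penalty parameter, ADMM needs only $\tilde O(\sqrt m)$ eigenpairs at every iteration. Neither proximity to a solution nor a strict complementarity margin is required. With a cold start and a fixed penalty the behaviour is different. On the Gaussian Max-Cut relaxation, the $k$-th iterate has rank of order $nk^{-3/5}$ for all large $k\le(n/\log n)^{2/3}$, and reducing the relative objective gap to $\gamma$ takes order $n/\gamma$ eigenpairs in total.

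## 1 Introduction

Large semidefinite programs (SDPs) are often solved with the Alternating Direction Method of Multipliers (ADMM) [1]. Its dominant cost is usually the projection of an $n\times n$ matrix onto the semidefinite cone. Rontsis, Goulart and Nakatsukasa [2] compute this projection approximately with the block eigensolver LOBPCG, and show that summable errors preserve both convergence and infeasibility detection. One step of their eigensolver costs $O(n^2r)$ when $r$ eigenpairs are needed. They expect $r$ to be small when the solution has low rank. Indeed, a solvable SDP with $m$ constraints has a solution of rank at most $\sqrt{2m}$ [3, 4].

However, the eigensolver is applied to the iterates. The table in [2] reports 258 Ritz pairs at the last iteration on `equalG51`, whose Barvinok–Pataki bound is 44. On the Max-Cut instances of sizes 2000, 5000 and 7000, the reported speedups of the projection are about 22, 18 and 16, so they do not grow with $n$. This leads to our question: *how many eigenpairs does ADMM need at iteration $k$?*

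The answers known to us are local. Under strict complementarity, ADMM identifies the rank of its limit after finitely many iterations [5]. Garber and Kaplan [6] show, under a complementarity condition, that low-rank projections are exact for an extragradient method started near a solution. Souto, Garcia and Veiga [7] adapt a target rank during the run. Other algorithms save storage by avoiding projections altogether [8].

A second line of work makes the Barvinok–Pataki bound robust by perturbing the cost with Gaussian noise of spectral norm about $\epsilon$. Using Nguyen's overcrowding estimate [9], Bhojanapalli et al. [10] and Pumir et al. [11] consider matrices of corank $j\ge\tilde\Omega(\sqrt m)$. They show that bounded dual slack matrices stay at Frobenius distance $\Omega(\epsilon j/n)$ from all of these. Cifuentes and Moitra [12] approach the threshold $\sqrt{2m}$, with a smaller distance. No argument that ignores semidefiniteness can give more than order $\epsilon j^{3/2}/n$, because the noise itself has $j$ eigenvalues of size $O(\epsilon j/n)$.

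In contrast, we use the fact that ADMM's slack variable is semidefinite, so that its kernel lies at the edge of its spectrum. This gives the distance $\Omega(\epsilon j^{7/6}n^{-2/3})$, which we show to be optimal. Since ADMM's residual does not increase, a rank bound for all iterates follows.

We then determine the actual behaviour on the Max-Cut relaxation with Gaussian cost. The optimal value of this problem was found by Montanari and Sen [13]. The rank of its solution is studied in [14, 15], and [15] obtains the order $n^{2/5}$. Those results describe the limit, whereas ours describe the iterates that precede it. Our law $nk^{-3/5}$ reaches the order $n^{2/5}$ at $k\approx n$, and we prove its lower bound up to $k\approx n/\log n$.

*Notation used*: $\mathbb S^n$, $n\ge2$, is the space of symmetric matrices, with the trace inner product, Frobenius norm $\|\cdot\|$ and spectral norm $\|\cdot\|_2$. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$. The projection of $Z$ onto the semidefinite cone is $Z_+$, and $Z_-:=Z_+-Z$. The matrix $G$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it. The semicircle law on $[-2,2]$ gives mass $F(x)$ to $(x,\infty)$. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

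## 2 Approximate ADMM and the rank of its iterates

Let $\mathcal L\subseteq\mathbb S^n$ be the span of the constraint matrices and $m\ge1$ its dimension. Let $\mathcal P$ be the orthogonal projector onto $\mathcal L$, and $\mathcal P^\perp:=\mathrm{Id}-\mathcal P$. For $B\in\mathcal L$ we consider

$$
\text{minimize }\langle C,X\rangle\quad\text{subject to}\quad\mathcal PX=B,\quad X\succeq0.\tag{P}
$$

A matrix $S$ is *dual feasible* if $S\succeq0$ and $S\in C+\mathcal L$.

> **Algorithm 1** (approximate ADMM). Given $Z^0\in\mathbb S^n$, $\rho>0$, $\alpha\in(0,2)$ and tolerances with $\nu:=\sum_k\nu^k<\infty$, repeat for $k=0,1,\dots$
>
> 1. Find $X^k\in\mathbb S^n$ with $\|X^k-Z^k_+\|\le\nu^k$.
> 2. Set $Z^{k+1}=Z^k+\alpha\big[\mathcal P^\perp(X^k-Z^k-C/\rho)+B-\mathcal PX^k\big]$.

This is the iteration of [2, §3] for the usual splitting of (P) into an affine part and a conic part. The quantity of interest is

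$$
r^k:=\text{the number of positive eigenvalues of }Z^k.
$$

Some genericity is needed to bound $r^k$. For example, if $C=0$ and the constraints fix the diagonal to one, then $Z=I$ is a fixed point. We therefore add $\epsilon G$ to the cost. This changes the objective at a feasible $X$ by at most $\epsilon\|G\|_2\operatorname{tr}X$, where $\|G\|_2\approx2$.

**Theorem 2.1.** *There are absolute constants $c,K>0$ with the following property. Let $C_0$ and $\mathcal L$ be deterministic, $\epsilon>0$ and $C=C_0+\epsilon G$. With probability at least $1-n^{-m}$, for every $Z\in\mathbb S^n$ and $\rho>0$,*

$$
\lambda_j(Z)\le-c\,\frac\epsilon\rho\Big(\frac jn\Big)^{2/3}\qquad\text{whenever}\qquad K\big(\sqrt{m\ell}+n\eta^{6/7}\big)\le j\le n,
$$

*where*

$$
\eta:=\frac{\|\mathcal P^\perp(\rho Z_--C)\|}{\epsilon\sqrt n},\qquad\ell:=\log\Big(n+\frac{\|\mathcal P(\rho Z_--C)\|}\epsilon\Big).
$$

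*In particular, $Z$ has at most $K(\sqrt{m\ell}+n\eta^{6/7})$ nonnegative eigenvalues.*

The theorem gives an eigensolver both a block size and a gap between the wanted eigenvalues and those outside the block. The term $\sqrt m$ is necessary, since the constraints may fix a principal block of size about $\sqrt{2m}$ to the identity. To show that the other term is necessary, we use the Gaussian Max-Cut relaxation

$$
p^*:=\min\{\langle G,X\rangle:\ X_{ii}=1\text{ for all }i,\ X\succeq0\}.\tag{M}
$$

Here $\mathcal L$ is the space of diagonal matrices and $B=I$. The matrix $W:=G-\lambda_n(G)I$ is dual feasible.

**Theorem 2.2.** *Run Algorithm 1 from $Z^0=-S^0/\rho$, where $S^0$ is any dual feasible matrix. Put $\beta:=\|B\|+\alpha\nu$ and*

$$
\ell_k:=\log\big(n+(\|S^0-C\|+\rho\|Z^k-Z^0\|)/\epsilon\big).
$$

*(i) On the event of Theorem 2.1, for every $k$,*

$$
r^k\le K\big(\sqrt{m\ell_k}+n^{4/7}(\rho\beta/\epsilon)^{6/7}\big).
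$$

*In particular, if $\rho\beta\le\epsilon\,m^{7/12}n^{-2/3}$, then $r^k\le2K\sqrt{m\ell_k}$ for every $k$.*

*(ii) Consider (M) with $S^0=W$ and $\nu\le\kappa\sqrt n$, where $\alpha$ and $\kappa$ are fixed. With probability tending to one,*

$$
\max_k r^k\asymp n\rho^{6/7}\qquad\text{uniformly for }(\log n/n)^{7/12}\le\rho\le1.
$$

If $I\in\mathcal L$, one can take $S^0=C+\|C\|_2I$. By (3.5) below, $\ell_k$ is bounded in $k$ when a KKT point exists. It grows at most like $\log k$ in general, including when (P) is infeasible.

For Max-Cut with constant $\epsilon$, part (i) allows $\rho\asymp n^{-7/12}$. The distance estimate of [10, 11] would require $\rho\approx n^{-1}$. Part (ii) shows that the exponents $7/12$ and $6/7$ cannot be improved.

Our last result concerns a cold start with a penalty that does not depend on $n$. For $t>0$ define

$$
\hat X(t):=t\,(\Delta(t)I-W)_+,\qquad\text{where }\Delta(t)\text{ is chosen so that }\operatorname{tr}\hat X(t)=n,
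$$

and let $c_*:=\frac2{3\pi}\big(\frac{15\pi}4\big)^{3/5}\approx0.932$.

**Theorem 2.3.** *Fix $\alpha,\rho,\kappa$ and $\theta\in(0,1)$. Run Algorithm 1 on (M) from $Z^0=0$, and write $t=\alpha k/\rho$. There is a constant $k_0$ such that the following hold with probability tending to one.*

*(i) If $\nu\le\kappa\sqrt n$, then for all $k_0\le k\le n/(k_0\log n)$,*

$$
\|X^k-\hat X(t)\|\le\theta\|\hat X(t)\|,\qquad\min(r^k,\operatorname{rank}X^k)\ge(1-\theta)\,c_*nt^{-3/5},
$$

*and $\operatorname{rank}\hat X(t)$ is within a factor $1\pm\theta$ of $c_*nt^{-3/5}$.*

*(ii) If $\nu\le\kappa$, then $r^k\lesssim nk^{-3/5}$ for all $1\le k\le(n/\log n)^{2/3}$. For $k\ge k_0$ in this range, the relative gap $\gamma^k:=(\langle G,X^k\rangle-p^*)/|p^*|$ is within a factor $1\pm\theta$ of $\frac3{14}\big(\frac{15\pi}{4t}\big)^{2/5}$.*

Summing over the iterations gives, as $k\to\infty$ in the range of (ii),

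$$
(1-o(1))\,\frac{75\rho}{56\alpha}\cdot\frac n{\gamma^k}\ \le\ \sum_{j\le k}r^j\ \lesssim\ \frac n{\gamma^k}.\tag{2.1}
$$

Thus, compared with $k$ full eigendecompositions, the number of eigenpairs is reduced by a factor of order $k^{3/5}$, however large $n$ is.

Section 3 collects the two tools that we need. Section 4 proves the general bounds, and Section 5 treats (M).

## 3 The residual of ADMM and the edge of a perturbed spectrum

### 3.1 The residual

The facts in this subsection are standard, and we derive them in the form used later. Define

$$
v(X,S):=\mathcal P^\perp(S-C/\rho)+B-\mathcal PX,\qquad v(Z):=v(Z_+,Z_-),\qquad T:=\mathrm{Id}+\alpha v.
$$

For any two pairs $(X,S)$, the differences satisfy $\delta v=\mathcal P^\perp\delta S-\mathcal P\delta X$. Hence

$$
\langle\delta v,\delta X-\delta S\rangle=\langle\delta X,\delta S\rangle-\|\delta v\|^2.\tag{3.1}
$$

For pairs of the form $(Z_+,Z_-)$ we have $\langle\delta X,\delta S\rangle\le0$. So $Z\mapsto v(Z)$ is nonexpansive, and

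$$
\|TZ-TZ'\|^2\le\|Z-Z'\|^2-\alpha(2-\alpha)\|v(Z)-v(Z')\|^2.\tag{3.2}
$$

Denote the exact iterates by $\bar Z^k:=T^kZ^0$. Put $\bar X^k:=\bar Z^k_+$, $\bar S^k:=\bar Z^k_-$, $v^k:=v(\bar Z^k)$ and $V_k:=\|v^k\|^2$. Applying (3.2) to consecutive iterates gives

$$
V_{k+1}\le V_k-\tfrac{2-\alpha}\alpha\|v^{k+1}-v^k\|^2.\tag{3.3}
$$

Since $\mathcal P^\perp-\mathcal P$ is an isometry, Algorithm 1 satisfies $\|Z^{k+1}-TZ^k\|\le\alpha\nu^k$. Therefore

$$
\|Z^k-\bar Z^k\|\le\alpha\nu,\qquad\|X^k-\bar X^k\|\le3\nu,\qquad\|v(Z^k)\|\le\sqrt{V_k}+\alpha\nu.\tag{3.4}
$$

A KKT point $(X^*,S^*)$ gives the fixed point $Z^*=X^*-S^*/\rho$ of $T$. Thus

$$
\|Z^k-Z^0\|\le\alpha\nu+\min\big(\alpha k\sqrt{V_0},\ 2\|Z^0-Z^*\|\big),\tag{3.5}
$$

where the second entry is omitted if no KKT point exists.

### 3.2 The edge

The next proposition says that no deterministic shift can compress the largest eigenvalues of $G$. Its exponent $s^2$ will pay for a union bound over $\mathcal L$.

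**Proposition 3.1.** *There are absolute constants $c_1\in(0,1]$ and $s_0$ such that, for every deterministic $A\in\mathbb S^n$ and every integer $s_0\le s\le n/5$,*

$$
\mathbb P\big(\lambda_s(A+G)-\lambda_{4s}(A+G)<c_1(s/n)^{2/3}\big)\le2\,(4/5)^{2s^2}.
$$

*Proof.* By Lemma A.1 it suffices to treat $A=0$, with a non-strict inequality in the event.

Choose $x>x'$ with $nF(x)=7s/3$ and $nF(x')=8s/3$. The semicircle density is at most a constant times $F^{1/3}$. Hence $x-x'\ge4g$, where $g:=c_1(s/n)^{2/3}$ and $c_1$ is a suitable absolute constant. In the chamber $\{\lambda_1>\dots>\lambda_n\}$ consider the sets

$$
\mathcal A:=\{\lambda_s-\lambda_{4s}\le g\},\qquad\mathcal A':=\{\lambda_{2s}-\lambda_{3s}\ge4g\}.
$$

By (A.1) and Chebyshev's inequality, for $s\ge s_0$ we have $\lambda_{2s}(G)>x$ and $\lambda_{3s}(G)\le x'$ with probability at least $1/2$. So $\mathbb P(\mathcal A')\ge1/2$.

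The eigenvalue density on the chamber is

$$
p(\lambda)\propto e^{-n\sum_i\lambda_i^2/4}\prod_{i<j}(\lambda_i-\lambda_j),
$$

and every factor is log-concave. Let $\lambda\in\mathcal A$ and $\lambda'\in\mathcal A'$. For each of the $s^2$ pairs with $s<i\le2s$ and $3s<j\le4s$, we have $\lambda_i'-\lambda_j'\ge4(\lambda_i-\lambda_j)$. The arithmetic mean of these two gaps is then at least $5/4$ times their geometric mean. Hence

$$
p\big(\tfrac{\lambda+\lambda'}2\big)\ge(5/4)^{s^2}\sqrt{p(\lambda)p(\lambda')}.
$$

The Prékopa–Leindler inequality, used as in Maurey's proof of concentration [16], now gives $1\ge(5/4)^{s^2}\sqrt{\mathbb P(\mathcal A)\mathbb P(\mathcal A')}$. ∎

## 4 Proof of Theorem 2.1 and Theorem 2.2(i)

We first make Proposition 3.1 uniform over $\mathcal L$ by a net argument, as in [10]. Put

$$
g_s:=c_1\epsilon(s/n)^{2/3},\qquad\mathcal L_s:=\{L\in\mathcal L:\ \|L\|_2\le\epsilon e^{s^2/(20m)}\}.
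$$

The set $\mathcal L_s$ has a $g_s/4$-net in the spectral norm with at most $(9n/c_1)^me^{s^2/20}$ points. Moving to the nearest net point changes an eigenvalue gap by at most $g_s/2$. Therefore

$$
\lambda_s(-C-L)-\lambda_{4s}(-C-L)\ge g_s/2\qquad\text{for all }L\in\mathcal L_s,\tag{4.1}
$$

except with probability at most $2(9n/c_1)^me^{s^2/20}(4/5)^{2s^2}$.

Take an absolute constant $K_1$ so large that $s^2\ge K_1m\log n$ implies both $s\ge s_0$ and that this probability is at most $e^{-s^2/4}$. We may assume $K_1\ge20$. Then (4.1) holds for all such $s\le n/5$ with probability at least $1-n^{-m}$.

Now take $Z,\rho,j$ as in Theorem 2.1 and put $s=\lfloor j/5\rfloor$. Write

$$
\rho Z_-=C+L+E,\qquad L\in\mathcal L,\quad E\perp\mathcal L.
$$

Then $\|E\|=\epsilon\sqrt n\,\eta$ and $\|L\|_2\le\epsilon e^\ell$. If $K$ is large enough, the assumption on $j$ gives

$$
s\ge j/10,\qquad s^2\ge K_1m\ell,\qquad\eta\le\tfrac{c_1}8(s/n)^{7/6}.
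$$

So (4.1) applies to $L$, and $\|E\|/\sqrt s\le g_s/8$. The $s$-th singular value of $E$ is at most $\|E\|/\sqrt s$. Weyl's inequalities and $Z_-\succeq0$ therefore yield

$$
\lambda_s(-C-L)\le\lambda_1(-\rho Z_-)+\lambda_s(E)\le g_s/8,
$$

$$
\lambda_{5s}(-\rho Z_-)\le\lambda_{4s}(-C-L)+\lambda_{s+1}(-E)\le g_s/8-g_s/2+g_s/8=-g_s/4.
$$

Since $\lambda_j(-Z_-)=\min(\lambda_j(Z),0)$ and $j\ge5s$, we obtain $\lambda_j(Z)\le-g_s/(4\rho)$. This proves Theorem 2.1.

For Theorem 2.2(i), a dual feasible start has $v(Z^0)=B$. By (3.3) and (3.4), $\|v(Z^k)\|\le\beta$ for all $k$. Since $\mathcal P^\perp(\rho Z_--C)=\rho\,\mathcal P^\perp v(Z)$, every iterate has $\eta\le\rho\beta/(\epsilon\sqrt n)$. Also $\|\rho Z^k_--S^0\|\le\rho\|Z^k-Z^0\|$, so $\ell\le\ell_k$. The first claim now follows from Theorem 2.1. The second follows because $\ell_k\ge1$ for $n\ge3$, and it is trivial for $n=2$. ∎

## 5 The Max-Cut relaxation

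Let $Q(s)$ be the spectral projector of $W$ for the eigenvalues smaller than $s$, and let $N(s):=\operatorname{tr}Q(s)$. By Lemma A.2, with probability tending to one, $\|W\|_2\le5$, $\lambda_n(G)=-2+o(1)$, and

$$
N(s)=(1+o(1))\,nF(2-s)\quad\text{uniformly for }s\ge n^{-2/5},\tag{5.1}
$$

$$
|nQ(s)_{ii}-N(s)|\lesssim\sqrt{N(s)\log n}+\log n\quad\text{for all }i,s.\tag{5.2}
$$

We work on the intersection of this event with that of Theorem 2.1, and take $n$ large. The rest of the section is deterministic.

Problem (M) and its dual are strictly feasible, so a KKT point exists. It satisfies $\|X^*\|\le n$ and $\|S^*\|\le\operatorname{tr}S^*=\langle G,I-X^*\rangle\lesssim n$. By (3.5), the logarithmic factors $\ell$ and $\ell_k$ are $O(\log n)$ in all applications below.

### 5.1 A spectral comparison path

Fix a small constant $t_0>0$ and let $t_0\le t\le n/(t_0\log n)$. The definition of $\Delta=\Delta(t)$ reads $n/t=\int_0^\Delta N(s)\,ds$. The interval $s\le n^{-2/5}$ contributes $O(1)=o(n/t)$ to this integral. Since $F(2-s)\sim\frac2{3\pi}s^{3/2}$ as $s\to0$, (5.1) gives

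$$
\Delta\asymp t^{-2/5},\qquad N(\Delta)\asymp nt^{-3/5},\qquad\|\hat X\|_2\asymp t^{3/5},\qquad\|\hat X\|^2\asymp nt^{3/5}.\tag{5.3}
$$

The last relation uses $n^2/N(\Delta)\le\|\hat X\|^2\le n\|\hat X\|_2$. We also have $\langle W,\hat X\rangle=t\int_0^\Delta(2s-\Delta)N(s)\,ds$. Hence, as $t\to\infty$ in this range,

$$
\Delta\sim\Big(\frac{15\pi}{4t}\Big)^{2/5},\qquad\operatorname{rank}\hat X=N(\Delta)\sim c_*nt^{-3/5},\qquad\langle W,\hat X\rangle\sim\tfrac37n\Delta.\tag{5.4}
$$

Put $\xi:=(t^{3/5}\log n/n)^{1/2}$, so that $\xi=o(1)$ and $\xi^2\lesssim t^{-2/5}$. Let $f$ be continuous, piecewise linear and zero on $[\Delta,\infty)$. Then $f(W)=-\int_0^\Delta f'(s)Q(s)\,ds$, and (5.2) gives

$$
\big|f(W)_{ii}-\tfrac1n\operatorname{tr}f(W)\big|\lesssim\xi\,t^{-3/5}\int_0^\Delta|f'|.\tag{5.5}
$$

In particular $|\hat X_{ii}-1|\lesssim\xi$. As in [13], we obtain a feasible matrix by diagonal rescaling:

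$$
D:=(\mathcal P\hat X)^{-1/2},\qquad U=U(t):=D\hat XD.
$$

Since $\|D-I\|_2\lesssim\xi$ and $\|\hat X^{1/2}\|^2=n$, for every $0\preceq M\preceq W$ we have

$$
\|U-\hat X\|\lesssim\xi\|\hat X\|,\qquad\|U\|_2\lesssim t^{3/5},\qquad\langle M,U\rangle^{1/2}\le\langle M,\hat X\rangle^{1/2}+O(\xi\sqrt n).\tag{5.6}
$$

In particular $\langle W,U\rangle\lesssim nt^{-2/5}$.

To compare the exact iterates with such matrices, put $H:=W/\rho$ and $Y^j:=\bar Z^j+H$. Every feasible $U$ satisfies $v(U,H)=0$, so (3.1) gives

$$
\langle v^j,Y^j-U\rangle=-V_j-\langle\bar S^j,U\rangle+\langle H,U-\bar X^j\rangle.\tag{5.7}
$$

Consequently,

$$
\|Y^{j+1}-U\|^2=\|Y^j-U\|^2-\alpha(2-\alpha)V_j-2\alpha\langle\bar S^j,U\rangle+2\alpha\langle H,U-\bar X^j\rangle.\tag{5.8}
$$

### 5.2 Proof of Theorem 2.2(ii)

Here the implied constants depend only on $\alpha$ and $\kappa$. The upper bound is part (i) with $\beta\lesssim\sqrt n$, because $\sqrt{n\log n}\le n\rho^{6/7}$.

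For the lower bound, take $t=\rho^{-10/7}$, $U=U(t)$ and $k=\lceil\Lambda t^{3/10}\rceil$ with $\Lambda\ge1$. Then $Y^0=0$ and $\langle H,U\rangle\lesssim nt^{3/10}$. By (5.8),

$$
\|Y^j-U\|^2\le\|U\|^2+2\alpha k\langle H,U\rangle\lesssim\Lambda nt^{3/5}\qquad(j\le k).
$$

Using (3.4) and $Z^0_+=0$, we get

$$
\|Z^j_+\|^2\le\|Z^j-Z^0\|^2\lesssim\Lambda nt^{3/5}\qquad(j\le k).\tag{5.9}
$$

Algorithm 1 gives $\mathcal P(Z^k-Z^0)=\alpha\sum_{j<k}(I-\mathcal PX^j)$. Therefore

$$
\Big\|I-\frac1k\sum_{j<k}\mathcal PZ^j_+\Big\|\le\frac{\|Z^k-Z^0\|}{\alpha k}+\frac\nu k\lesssim\sqrt{n/\Lambda}.\tag{5.10}
$$

If $\Lambda$ is a large enough constant, some $j<k$ has $\operatorname{tr}Z^j_+\ge n/2$. For this $j$,

$$
r^j\ge(\operatorname{tr}Z^j_+)^2/\|Z^j_+\|^2\gtrsim nt^{-3/5}=n\rho^{6/7}.\qquad∎
$$

*Remark 5.1.* The same calculation shows that a small penalty avoids the total cost (2.1). Take exact projections, $\rho=(\log n/n)^{7/12}$ and $\Lambda=\gamma^{-2}$ for a fixed $\gamma\in(0,1)$. Let $X$ be the average of the first $k$ iterates. By (5.10), $\|\mathcal PX-I\|\lesssim\gamma\sqrt n$. Summing (5.8) gives $\langle W,X\rangle\lesssim nt^{-2/5}=o(n)$. So $X$ has relative infeasibility and relative objective error $O(\gamma)$. Computing it takes $O(kn\rho^{6/7})=O(\gamma^{-2}n^{3/4}\log^{1/4}n)$ eigenpairs in total.

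### 5.3 Proof of Theorem 2.3(i)

From now on $Z^0=0$, and constants may also depend on $\rho$. Put $\tau:=\alpha/\rho$. A subscript $j$ on $\Delta,\hat X,U,D,\xi$ means evaluation at $t=\tau j$. We first show that the comparison path is almost a projected gradient path.

**Lemma 5.1.** *There are numbers $\Delta_1\ge\omega_1\ge\omega_2\ge\dots\ge0$ and matrices $M_j\succeq0$ and $R_j$ such that, for $1\le j\le n/\log n$, the increment $\Gamma_j:=U_{j+1}-U_j$ satisfies*

$$
\Gamma_j+\tau W=\tau\omega_jI+\tau M_j+R_j,
$$

$$
\|\Gamma_j\|^2\lesssim nj^{-7/5},\qquad\|R_j\|\lesssim j^{-2/5}\sqrt{\log n},\qquad\langle M_j,U_{j+1}\rangle\lesssim j^{3/5}\log n.
$$

*Proof.* Let $w_1\le\dots\le w_n$ be the eigenvalues of $W$. The trace condition gives

$$
\mu(t):=t\Delta(t)=\min_{1\le p\le n}\frac1p\Big(n+t\sum_{i\le p}w_i\Big).
$$

So $\mu$ is concave and nondecreasing, while $\Delta$ is decreasing. The numbers $\omega_j:=(\mu(\tau(j+1))-\mu(\tau j))/\tau$ are therefore nonincreasing and satisfy $0\le\omega_j\le\Delta_{j+1}$.

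Write $\hat X_{j+1}-\hat X_j=f(W)$. The function $f$ equals $\tau(\omega_j-s)$ on $[0,\Delta_{j+1}]$, rises linearly to zero on $[\Delta_{j+1},\Delta_j]$, and vanishes afterwards. Thus $s-\omega_j+f(s)/\tau$ vanishes on $[0,\Delta_{j+1}]$ and lies in $[0,s]$ elsewhere. The matrix $M_j:=W-\omega_jI+f(W)/\tau$ then satisfies $0\preceq M_j\preceq W$ and $M_j\hat X_{j+1}=0$. The bound on $\langle M_j,U_{j+1}\rangle$ follows from (5.6).

Next, $|f|\le\tau\Delta_j$ gives $\|f(W)\|^2\lesssim nj^{-7/5}$. Since $\operatorname{tr}f(W)=0$ and $\int|f'|\le2\tau\Delta_j$, (5.5) gives $\|D_{j+1}-D_j\|_2\lesssim\xi_j/j$. Hence

$$
R_j:=\Gamma_j-f(W)=\big[D_{j+1}f(W)D_{j+1}-f(W)\big]+\big[D_{j+1}\hat X_jD_{j+1}-D_j\hat X_jD_j\big]
$$

has norm $\lesssim\xi_j\sqrt n\,j^{-7/10}=j^{-2/5}\sqrt{\log n}$. The bound on $\Gamma_j$ follows because $\xi_j=o(1)$. ∎

Split the residual as $v^j=a^j+b^j$, with $a^j:=\mathcal P^\perp(\bar S^j-H)$ and $b^j:=I-\mathcal P\bar X^j$. Put $y^j:=\mathcal PY^j-I$ and $e_j:=\|Y^j-U_j\|$. Directly from the definitions,

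$$
y^{j+1}=y^j+\alpha b^j,\qquad\bar S^j-H=a^j-b^j-y^j,\qquad\|y^j\|\le e_j.\tag{5.11}
$$

Since $U_j\succeq0$, nonexpansiveness of the projection also gives

$$
\|\bar X^j-U_j\|\le\|\bar Z^j-U_j\|\le e_j+O(\sqrt n).\tag{5.12}
$$

**Proposition 5.1.** *For $1\le k\le n/\log n$,*

$$
\max_{1\le j\le k}e_j^2+\sum_{j=1}^{k-1}\langle\bar S^j,U_{j+1}\rangle\lesssim\mathcal E_k:=n+k^{8/5}\log n.
$$

*Proof.* We have $\|Y^j-U_{j+1}\|^2\le e_j^2+2\langle\Gamma_j,U_{j+1}-Y^j\rangle$. Since $\Gamma_j$ has zero diagonal, $\langle\Gamma_j,Y^j\rangle=\langle\Gamma_j,\bar X^j-v^j\rangle$. Applying (5.8) with $U=U_{j+1}$ and using $\alpha H=\tau W$, we find

$$
e_{j+1}^2-e_j^2+2\alpha\langle\bar S^j,U_{j+1}\rangle\le2\langle\Gamma_j+\tau W,U_{j+1}-\bar X^j\rangle+2\langle\Gamma_j,v^j\rangle-\alpha(2-\alpha)V_j.
$$

The last two terms add up to at most a constant times $\|\Gamma_j\|^2$. By Lemma 5.1, (5.12) and $\langle M_j,\bar X^j\rangle\ge0$, the right side is at most

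$$
2\tau\omega_j\operatorname{tr}b^j+O\big(j^{3/5}\log n+j^{-2/5}\sqrt{\log n}\,(e_j+\sqrt n)+nj^{-7/5}\big).
$$

Let $e:=\max_{j\le k}e_j$. We have $\alpha\operatorname{tr}b^j=\operatorname{tr}y^{j+1}-\operatorname{tr}y^j$ and $|\operatorname{tr}y^j|\le\sqrt n\,e$. Since $\omega_j$ is nonincreasing and nonnegative, summation by parts bounds every partial sum of the first term by $O(\sqrt n\,e)$. The other terms sum to $O(\mathcal E_k+\sqrt{\mathcal E_k}\,e)$, and $e_1^2\lesssim n$. Hence

$$
e^2+\sum_{j=1}^{k-1}\langle\bar S^j,U_{j+1}\rangle\lesssim\mathcal E_k+\sqrt{\mathcal E_k}\,e,
$$

which implies the claim. ∎

By Proposition 5.1, (5.12), (5.6) and (3.4), each of $\bar X^k$, $Z^k_+$ and $X^k$ lies within $O(\sqrt{\mathcal E_k})$ of $\hat X_k$. By (5.3),

$$
\mathcal E_k/\|\hat X_k\|^2\lesssim k^{-3/5}+k\log n/n.\tag{5.13}
$$

In the range of Theorem 2.3(i), this is as small as we wish when $k_0$ is large. This proves the first assertion.

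For large $k_0$, (5.1) shows that at most $\frac\theta2N(\Delta_k)$ eigenvalues of $W$ lie in $[(1-\theta/4)\Delta_k,\Delta_k)$. By the Eckart–Young theorem, any $X$ of rank at most $(1-\theta)N(\Delta_k)$ therefore satisfies

$$
\|X-\hat X_k\|^2\ge\tfrac\theta2N(\Delta_k)\,(\theta t\Delta_k/4)^2\ge\tfrac{\theta^3}{32}\|\hat X_k\|^2.
$$

By (5.13), this excludes $X=X^k$ and $X=Z^k_+$ when $k_0$ is large. Applying this with $\theta/2$ in place of $\theta$ and using (5.4) completes the proof. ∎

### 5.4 Proof of Theorem 2.3(ii)

Closeness to $\hat X_k$ does not exclude many small positive eigenvalues. Theorem 2.1 will exclude them once we know the decay of the residual, which is faster than the general rate $V_k=O(1/k)$.

**Proposition 5.2.** *$V_k\lesssim nk^{-7/5}$ for $1\le k\le(n/\log n)^{2/3}$.*

*Proof.* Fix $k$ in this range and write $V:=V_k$ and $\mathcal E:=\mathcal E_{5k}$. The restriction on $k$ gives $\mathcal E\lesssim nk^{1/10}$. By (3.3), $V_j\le V$ for $j\ge k$, and

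$$
\sum_{j\ge k}\|b^{j+1}-b^j\|^2\lesssim V.\tag{5.14}
$$

*Part 1: A one-sided bound on the multiplier.* Let $k\le j\le3k$, $p\ge j$ and $U=U_{j+1}$. Define the diagonal matrix $h:=(\mathcal P\bar X^p)^{1/2}-I$. Its entries satisfy $|h_{ii}|\le|b^p_{ii}|$ and $h_{ii}^2\le|b^p_{ii}|$.

The matrix $U':=(I+h)U(I+h)$ is positive semidefinite, and $\mathcal P(U'-U)=-b^p$. By (5.11),

$$
0\le\langle\bar S^j,U'\rangle=\langle\bar S^j,U\rangle+\langle H+a^j,U'-U\rangle+\langle b^j+y^j,b^p\rangle.
$$

Every row of $U$ has squared norm at most $\|U\|_2U_{ii}\lesssim k^{3/5}$. Hence $\|hU\|^2\lesssim k^{3/5}\sum_ih_{ii}^2$ and $\|hUh\|^2\lesssim k^{3/5}\sum_ih_{ii}^4$. It follows that $\|U'-U\|\lesssim k^{3/10}\sqrt V$.

Moreover, $\|hU^{1/2}\|=\|h\|\le\sqrt V$. Expanding $\langle H,U'\rangle=\|H^{1/2}(I+h)U^{1/2}\|^2$ gives

$$
\langle H,U'-U\rangle\lesssim\sqrt{\langle H,U\rangle V}+V.
$$

Combining these estimates,

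$$
-\langle y^j,b^p\rangle\le\langle\bar S^j,U_{j+1}\rangle+O\big(\sqrt{nk^{-2/5}V}+k^{3/10}V\big).\tag{5.15}
$$

*Part 2: The primal residual.* Let $\zeta\in(0,1/2)$, $k\ge\zeta^{-2}$ and $w:=\lceil\zeta\sqrt k\rceil$. By (5.11),

$$
\|y^{j+w}-y^j\|^2=\|y^{j+w}\|^2-\|y^j\|^2-2\alpha\sum_{p=j}^{j+w-1}\langle y^j,b^p\rangle.
$$

Sum this over $k\le j\le3k$. The telescoping terms leave at most $w$ positive contributions, each $O(\mathcal E)$. Proposition 5.1 and (5.15) then give

$$
\sum_{j=k}^{3k}\|y^{j+w}-y^j\|^2\lesssim w\big(\mathcal E+k\sqrt{nk^{-2/5}V}+k^{13/10}V\big).
$$

The matrix $(y^{j+w}-y^j)/(\alpha w)$ is the average of $b^j,\dots,b^{j+w-1}$. Its squared distance from $b^j$ is at most $w\sum_{p=j}^{j+w-1}\|b^{p+1}-b^p\|^2$. By (5.14), these squared distances sum to $O(w^2V)$. Therefore

$$
\frac1k\sum_{j=k}^{3k}\|b^j\|^2\lesssim\zeta^{-1}\Big(nk^{-7/5}+\sqrt{nk^{-7/5}V}+k^{-1/5}V\Big)+\zeta^2V,\tag{5.16}
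$$

with a constant that does not depend on $\zeta$.

*Part 3: The dual residual.* We use a form of the Douglas–Rachford envelope [17]:

$$
\Phi_j:=\tfrac12\|\bar S^j\|^2+\langle H,\bar Z^j\rangle+\tfrac12\|H\|^2-\tfrac12\|y^j\|^2=\langle H,\bar X^j\rangle+\tfrac12V_j+\langle b^j,y^j\rangle.
$$

The equality follows from (5.11). The function $Z\mapsto\frac12\|Z_-\|^2$ has the 1-Lipschitz gradient $-Z_-$. Using (5.11) again, we get

$$
\Phi_{j+1}\le\Phi_j-\alpha(1-\alpha/2)\|a^j\|^2+\alpha\|b^j\|^2.
$$

Summing over $k$ consecutive iterations gives, for $k\le j<2k$,

$$
\alpha(1-\alpha/2)\,kV_{3k}\le\Phi_j-\Phi_{j+k}+2\alpha\sum_{p=k}^{3k}\|b^p\|^2.
$$

We average this over $j$. By (5.8) with $U=U_k$, the average of $\langle H,\bar X^j\rangle$ is at most $\langle H,U_k\rangle+e_k^2/(2\alpha k)\lesssim nk^{-2/5}$. Also

$$
2\alpha\langle b^j,y^j\rangle=\|y^{j+1}\|^2-\|y^j\|^2-\alpha^2\|b^j\|^2,
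$$

so the averages of $\langle b^j,y^j\rangle$ over $[k,2k)$ and over $[2k,3k)$ are $O(\mathcal E/k+V)$ in absolute value. The remaining terms of $\Phi_{j+k}$ are nonnegative. Hence

$$
V_{3k}\lesssim nk^{-7/5}+\frac Vk+\frac1k\sum_{p=k}^{3k}\|b^p\|^2.\tag{5.17}
$$

*Part 4: Induction.* Insert (5.16) into (5.17). Choose $\zeta$ small, apply Young's inequality to the square root, and then choose a large constant $k_1$. This gives

$$
V_{3k}\le\tfrac1{10}V_k+O(nk^{-7/5})\qquad\text{for }k_1\le k\le(n/\log n)^{2/3}.
$$

Since $3^{7/5}<10$ and $V_{k_1}\le V_0\lesssim n$, induction proves the claim for $k=3^ik_1$. Monotonicity of $V_k$ extends it to all $k$ in the range. ∎

We can now finish the proof of Theorem 2.3(ii). In its range, $\nu\le\kappa\lesssim\sqrt n\,k^{-7/10}$. By (3.4) and Proposition 5.2, the matrix $Z^k$ has $\eta\lesssim k^{-7/10}$. Theorem 2.1 gives

$$
r^k\lesssim\sqrt{n\log n}+nk^{-3/5}\lesssim nk^{-3/5}.
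$$

For the objective, (5.7) and $W\succeq WQ(\Delta_k)$ give

$$
\langle W,\hat X_k\rangle-\|WQ(\Delta_k)\|\,\|\bar X^k-\hat X_k\|\ \le\ \langle W,\bar X^k\rangle\ \le\ \langle W,U_k\rangle+\rho\sqrt{V_k}\,e_k.
$$

Both error terms are $O(\sqrt{nk^{-7/5}\mathcal E_k})=O(nk^{-13/20})$. Also $\xi_k^2=o(k^{-2/5})$. So (5.4) and (5.6) yield $\langle W,\bar X^k\rangle\sim\frac37n\Delta_k$ as $k\to\infty$. Finally,

$$
\langle G,X^k\rangle-p^*=\langle W,\bar X^k\rangle-\langle W,X^*\rangle-\lambda_n(G)\operatorname{tr}b^k+\langle G,X^k-\bar X^k\rangle.
$$

The last three terms are $o(nk^{-2/5})$, for the following reasons:

- By optimality, $0\le\langle W,X^*\rangle\le\langle W,U(n/\log n)\rangle\lesssim n(n/\log n)^{-2/5}$.
- We have $|\operatorname{tr}b^k|\le\sqrt{nV_k}\lesssim nk^{-7/10}$.
- By (3.4), the last term is $O(\sqrt n)$.

The first bound also shows that $p^*\sim-2n$. Hence $\gamma^k\sim\frac3{14}\Delta_k$, and (5.4) completes the proof. ∎

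## 6 Conclusions

After a Gaussian perturbation of the cost, the Barvinok–Pataki bound extends, up to constants and a logarithm, to every iterate of ADMM. The additional term is $n\eta^{6/7}$, and its exponent is optimal. A dual feasible start and a small penalty keep this term small from the first iteration. With a cold start and a fixed penalty, the rank on the Gaussian Max-Cut relaxation decays only like $nk^{-3/5}$. This offers an explanation for speedups that do not grow with the dimension. It is not a quantitative model of the experiments in [2], which use sparse graphs and a different treatment of the equality constraints.

Three questions remain open. We have identified the constant $c_*$ in the lower bound on $r^k$ but not in the upper bound. The upper bound is proved for $k\le(n/\log n)^{2/3}$, while the lower bound extends to order $n/\log n$. Finally, a small penalty may increase the number of iterations, and we have shown a reduction in the total number of eigenpairs only for (M).

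## Appendix A: Estimates for the Gaussian Orthogonal Ensemble

The monotonicity of eigenvalue gaps under coupled Dyson Brownian motions appears in the work of Mangoubi and Vishnoi [18]. We include a proof of the form that we use.

**Lemma A.1.** *For every deterministic $A\in\mathbb S^n$, $p<q$ and $g>0$,*

$$
\mathbb P\big(\lambda_p(A+G)-\lambda_q(A+G)<g\big)\le\mathbb P\big(\lambda_p(G)-\lambda_q(G)\le g\big).
$$

*Proof.* Suppose first that $A$ has simple spectrum. For independent standard Brownian motions $B_i$, consider

$$
dx_i=\sqrt{2/n}\,dB_i+\frac1n\sum_{j\ne i}\frac{dt}{x_i-x_j},\qquad x(0)=\lambda(A).
$$

This system has a unique strong solution, its coordinates never collide, and $x(1)$ has the law of $\lambda(A+G)$ [19, §4.3.1].

Let $x'$ solve the same system, with the same noise, from $\theta\lambda(A)$, where $0<\theta<1$. Then $w:=x-x'$ satisfies

$$
\dot w_i=\sum_{j\ne i}c_{ij}(w_j-w_i),\qquad c_{ij}:=\frac1{n(x_i-x_j)(x_i'-x_j')}>0.
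$$

The differences $h_i:=w_i-w_{i+1}$ therefore satisfy

$$
\dot h_i=\sum_{j<i}(c_{ij}-c_{i+1,j})(w_j-w_i)+\sum_{j>i+1}(c_{i+1,j}-c_{ij})(w_{i+1}-w_j)-d_ih_i,
$$

where $d_i:=2c_{i,i+1}+\sum_{j<i}c_{i+1,j}+\sum_{j>i+1}c_{ij}$.

The coefficients in both sums are nonnegative, and each difference of $w$'s there is a sum of components of $h$. So $h$ solves a linear system with continuous coefficients and nonnegative off-diagonal entries. Since $h(0)\ge0$, we get $h(1)\ge0$. Thus every gap of $x(1)$ is at least the corresponding gap of $x'(1)$, which has the law of $\lambda(\theta A+G)$. Letting $\theta\to0$ proves the claim. A general $A$ follows by approximation and Fatou's lemma. ∎

Let $\mathcal N_n(x)$ be the number of eigenvalues of $G$ above $x$. We use the standard estimate

$$
\mathbb E\big(\mathcal N_n(x)-nF(x)\big)^2\lesssim1+nF(x)\qquad\text{uniformly in }x.\tag{A.1}
$$

It follows from the unitary case, by the transfer argument used in [20]. For the Gaussian Unitary Ensemble with the same limiting law, the count $\mathcal N^U(x)$ has mean $nF(x)+O(1)$ [21]. Its variance is at most its mean, because the eigenvalues form a determinantal process.

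Now merge the spectra of independent GOE matrices of sizes $n$ and $n+1$ with the same entry variances. The even-numbered points have the unitary law [22], so $\mathcal N_n+\mathcal N_{n+1}=2\mathcal N^U+O(1)$. By independence, this bounds the variance of $\mathcal N_n$. By Cauchy interlacing, the means of $\mathcal N_n$ and $\mathcal N_{n+1}$ differ by at most one. This gives (A.1).

**Lemma A.2.** *With probability tending to one, $\|W\|_2\le5$, $\lambda_n(G)=-2+o(1)$, and (5.1) and (5.2) hold.*

*Proof.* The extreme eigenvalues of $G$ are $\pm2+O(n^{-2/3})$ in probability [23]. This gives the first two claims, and shows that the shift defining $W$ is $2+o(n^{-2/5})$.

Apply (A.1) to $-G$ at the points where $nF(x)=i^4$, for integers $n^{1/20}\le i\le n^{1/4}$. The count deviates from $i^4$ by more than $i^3$ with probability $O(i^{-2})$. A union bound and the monotonicity of the counting function give (5.1).

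The eigenvectors of $G$ are Haar distributed. So a diagonal entry of the projector onto the lowest $N$ eigenvectors has the law of $\sum_{i\le N}g_i^2/\sum_{i\le n}g_i^2$, for independent standard Gaussians $g_i$. Bernstein's inequality and a union bound over the $n^2$ choices of entry and rank give (5.2). ∎
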